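\documentclass[twocolumn]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[round]{natbib}

\newcommand{\one}{{\bf I}}
\newcommand{\Exp}{\mathbf{E}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\bX}{{\bf X}}
\newcommand{\bZ}{{\bf Z}}
\newcommand{\ba}{{\bf a}}
\newcommand{\bb}{{\bf b}}
\newcommand{\bc}{{\bf c}}
\newcommand{\sx}{\Sigma_{\bX\bX}}
\newcommand{\sxy}{\Sigma_{\bX Y}}
\newcommand{\tr}{\operatorname{tr}}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}

\title{Deriving the likelihood of confounding and its concentration\\ from Bayes' rule and Markov's inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the linear model in which Janzing and Sch\"olkopf detect hidden common causes from the direction of a regression vector. Their main result gives the density of this direction and shows that the log likelihood of a single vector concentrates in high dimension. We give short, self-contained proofs of both parts. The density is Bayes' rule for a random point of a ball that is known to lie in an ellipsoid. Concentration follows from one application of Markov's inequality. After necessary corrections to the printed formulas, we obtain the stated constant $1$, where the original proof arrives at $4$.
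\end{abstract}

\section{Introduction}

Regressing a target $Y$ on predictors $\bX=(X_1,\dots,X_d)$ does not reveal how $Y$ would respond to an intervention, because unobserved common causes also contribute to the coefficients. Separating the two contributions requires assumptions. \citet{JS}, henceforth JS, assume that the vectors describing the causal mechanisms are oriented at random. Confounding then tilts the regression vector towards the principal components of $\bX$ with small variance, and the tilt can be estimated by maximum likelihood.

The result behind this method has two parts: a formula for the likelihood (Theorem~2 of JS) and a bound on its fluctuations (their Theorem~3). JS derive the formula from the polar decomposition of a rectangular matrix and from the Jacobian of a nonlinear map between spheres. For the bound, they control the numerator and the denominator of a quotient separately, pass each estimate through the logarithm, and combine the two.

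Part of this route is known to be avoidable. \citet{Rendsburg} observe directly that the regression vector is Gaussian. Its direction therefore has the angular central Gaussian distribution \citep{Tyler,MardiaJupp}, whose density is usually found by writing the Gaussian density in polar coordinates and integrating out the radius. This is the simplest earlier proof of the first part that we know. For the second part we know no earlier proof other than that of JS. \citet{Rendsburg} prove a related limit theorem for the derivative of the log likelihood, under assumptions on the spectrum and with a higher moment inequality for quadratic forms.

This note contributes the following:

$\bullet$ We obtain the density without using the Gaussian density or the polar volume element, and without evaluating an integral. We use only that a linear map multiplies all volumes by the modulus of its determinant. The argument is a probabilistic form of the classical description of a star body's volume by its radial function, and the conditioning step is the principle of rejection sampling.

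$\bullet$ We obtain concentration from a single tail estimate, for all dimensions and spectra. Replacing a quotient of quadratic forms with a difference is a standard device, see e.g.\ \citet{Ahmed}. Here it pays off because the two forms are positively correlated, and this yields the constant that JS state.

$\bullet$ We correct misprints in the two statements and show by examples that the corrections are needed.

Theorems and the lemma are numbered as in JS. Remarks on printed formulas refer to their arXiv version of March 2018.

\section{Model for confounding by hidden sources}

Let $\bZ$ be a vector of $\ell\geq d$ unobserved, uncorrelated sources of unit variance, and let
\[
\bX = M\bZ, \qquad Y=\ba^T\bX+\bc^T\bZ,
\]
with $\ba\in\R^d$, $\bc\in\R^\ell$ and a $d\times\ell$ matrix $M$ of rank $d$. Then $\sx=MM^T$ is invertible and $\sxy=\sx\ba+M\bc$. The population regression vector is thus
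\begin{equation}\label{eq:aprime}
\ba':=\sx^{-1}\sxy=\ba+\sx^{-1}M\bc .
\end{equation}
The first summand is the causal effect and the second is the bias due to confounding. JS put the following prior on the two.

\begin{Definition}[random mechanisms]\label{def:gen}
Fix $M$. Let all entries of $\ba$ and $\bc$ be independent centered Gaussians, with variance $\sigma_a^2$ for $\ba$ and $\sigma_c^2$ for $\bc$, and let $\ba'$ be given by \eqref{eq:aprime}.
\end{Definition}

Throughout, $\bb$ denotes a standard Gaussian vector in $\R^d$, $\mu$ the uniform probability measure on the unit sphere $S^{d-1}$, and $\tau:=\frac1d\tr$ the normalized trace.

\section{Inferring $\sigma_c^2/\sigma_a^2$ from one direction}

The matrix $M$ cannot be observed, so we first check that it enters only through $\sx$. For this step we follow \citet{Rendsburg}.

\begin{Theorem}[law of the regression vector]\label{thm:law}
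The vector $\ba'$ is distributed as $\sqrt{\sigma_a^2\one+\sigma_c^2\sx^{-1}}\;\bb$.
\end{Theorem}

\begin{proof}
Both vectors are centered Gaussians. Their covariance matrices agree by \eqref{eq:aprime}, because $\sx^{-1}MM^T\sx^{-1}=\sx^{-1}$.
\end{proof}

For $\sigma_a>0$ put
\[
\theta:=\sigma_c^2/\sigma_a^2, \qquad R_\theta:=\one+\theta\sx^{-1}.
\]
The direction of $\ba'$ then has the same law as that of $\sqrt{R_\theta}\,\bb$, and the direction of $\bb$ is uniform. It remains to see what a matrix does to a uniform direction. The appendix answers this with Bayes' rule:

\begin{Lemma}[linear image of a uniform direction]\label{lem:dir}
If $A$ is an invertible real $d\times d$ matrix and $v$ has law $\mu$, then $Av/\|Av\|$ has the $\mu$-density
\[
p(\tilde v)=\frac{\|A^{-1}\tilde v\|^{-d}}{|\det A|}.
\]
\end{Lemma}

For $A=\sqrt{R_\theta}$ we have $|\det A|^2=\det R_\theta$ and $\|A^{-1}\tilde v\|^2=\langle\tilde v,R_\theta^{-1}\tilde v\rangle$. Taking logarithms gives the first part of the main result.

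\begin{Theorem}[likelihood of a direction]\label{thm:dens}
Under Definition~\ref{def:gen}, the unit vector $\tilde v=\ba'/\|\ba'\|$ has a $\mu$-density $p_\theta$ with
\begin{equation}\label{eq:lik}
\log p_\theta(\tilde v)=-\tfrac12\left[\log\det R_\theta+d\log\langle\tilde v,R_\theta^{-1}\tilde v\rangle\right].
\end{equation}
\end{Theorem}

A data set provides just one regression vector. The second part says that for large $d$ this suffices to evaluate the log likelihood per dimension. For a true parameter $\theta'\geq0$ and a candidate $\theta\geq 0$, define
\begin{align*}
L&:=-\frac12\left[\frac1d\log\det R_\theta+\log\frac{\tau(R_{\theta'}R_\theta^{-1})}{\tau(R_{\theta'})}\right],\\
\kappa&:=\frac{\tau(R_{\theta'}^2R_\theta^{-2})}{\tau(R_{\theta'}R_\theta^{-1})^2}+\frac{\tau(R_{\theta'}^2)}{\tau(R_{\theta'})^2}.
\end{align*}

\begin{Theorem}[concentration of the likelihood]\label{thm:conc}
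If $\tilde v$ has density $p_{\theta'}$, then for every $\epsilon>0$,
\[
P\left(\left|\tfrac1d\log p_\theta(\tilde v)-L\right|>\epsilon\right)\leq\frac{(1+2\epsilon)^2}{2}\,\frac{\kappa}{d\epsilon^2}.
\]
In particular, for $\epsilon\leq1/5$ the deviation is at most $\epsilon$ with probability at least $1-\kappa/(d\epsilon^2)$.
\end{Theorem}

We prove this in the appendix. The deviation thus tends to zero in probability along every sequence of models with $\kappa=o(d)$.

Our statements differ from the printed ones in three respects.
\begin{enumerate}
\item JS print $\log\det R_\theta$ with the opposite sign. The sign in \eqref{eq:lik} agrees with the display preceding their Theorem~2 and with \citet{Rendsburg}.

\item Their Theorem~3 loses the factor $d$ in front of the second logarithm in \eqref{eq:lik}. What concentrates is $\frac1d\log p_\theta$, not $\log p_\theta$.

\item They print the first fraction in $\kappa$ as $\tau(R_\theta^2R_{\theta'}^{-2})/\tau(R_\theta R_{\theta'})^2$. Our fraction is the one that results from the Chebyshev step in their own proof.
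\end{enumerate}
Section~\ref{sec:examples} shows that none of these changes can be omitted. JS also require $\epsilon$ to be sufficiently small. A threshold depending on the model would make the claim empty, since the lower bound on the probability is negative for tiny $\epsilon$. Theorem~\ref{thm:conc} provides the universal threshold $1/5$.

\section{Discussion}

The proofs explain the shape of both formulas. After a rescaling of $A$, the numerator and the denominator in Lemma~\ref{lem:dir} are probabilities of the same event, namely that a random point of the ball falls into an ellipsoid. The numerator is computed with knowledge of the point's direction, and the denominator without it. This replaces the tangent spaces and block determinants of JS. Compared with radial integration, which is also short, the saving lies in the prerequisites and in the absence of any calculation.

In Theorem~\ref{thm:conc}, $2\kappa/d$ is the sum of the variances of two quadratic forms. Separate estimates must allow the forms to deviate in opposite directions. As they are positively correlated, the same sum bounds the variance of their difference, and one estimate does better than two.

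Like the theorems of JS, ours concern population quantities. For the effect of estimating $\sx$ and $\ba'$ from a sample of size comparable to $d$, see \citet{Rendsburg}.

\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:dir}}

Let $x$ be uniform in the closed unit ball $B$ of $\R^d$. By rotation invariance, $v:=x/\|x\|$ has law $\mu$. The claim is unchanged when $A$ is multiplied by a positive number, so we may assume $AB\subseteq B$.

An invertible linear map $T$ multiplies all volumes by $|\det T|$. Whenever $TB\subseteq B$, this means:
\begin{quote}
The event $x\in TB$ has probability $|\det T|$, and conditioning on it turns the law of $x$ into that of $Tx$.
\end{quote}
First take $T=t\one$ with $0<t\leq1$. The event $\|x\|\leq t$ has probability $t^d$, and conditioning on it does not change the law of $v$. Hence $\|x\|$ is independent of $v$. Now $x\in AB$ means $\|x\|\leq1/\|A^{-1}v\|$, and this bound is at most $1$ because $AB\subseteq B$. Therefore
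\[
P(x\in AB\mid v)=\|A^{-1}v\|^{-d}.
\]
Next take $T=A$. The law of $Av/\|Av\|=Ax/\|Ax\|$ is the conditional law of $v$ given $x\in AB$. By Bayes' rule, its $\mu$-density at $\tilde v$ is
\[
\frac{P(x\in AB\mid v=\tilde v)}{P(x\in AB)}=\frac{\|A^{-1}\tilde v\|^{-d}}{|\det A|},
\]
as claimed. \qed

\subsection{Proof of Theorem~\ref{thm:conc}}

The matrices $R_\theta$ and $R_{\theta'}$ commute, so
\[
F:=\frac{R_{\theta'}R_\theta^{-1}}{\tr(R_{\theta'}R_\theta^{-1})},\qquad G:=\frac{R_{\theta'}}{\tr R_{\theta'}}
\]
are symmetric and positive definite. They have trace one, and $\tr F^2+\tr G^2=\kappa/d$. Put $U:=\langle\bb,F\bb\rangle$ and $W:=\langle\bb,G\bb\rangle$. We may take $\tilde v$ to be the direction of $\sqrt{R_{\theta'}}\,\bb$, and then \eqref{eq:lik} reads
\begin{equation}\label{eq:dev}
\tfrac1d\log p_\theta(\tilde v)-L=\tfrac12\log(W/U).
\end{equation}
For symmetric $H$, the form $\langle\bb,H\bb\rangle$ has mean $\tr H$ and variance $2\tr H^2$: diagonalize $H$ and recall that a squared standard Gaussian has mean $1$ and variance $2$. With $N:=\sqrt{(U-1)^2+(W-1)^2}$ we thus have
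\begin{equation}\label{eq:mom}
\begin{aligned}
\Exp N^2&=2\kappa/d,\\
\Exp (U-W)^2&=2\tr\left[(F-G)^2\right]\leq2\kappa/d,
\end{aligned}
\end{equation}
where the inequality holds because $\tr(FG)\geq0$.

If \eqref{eq:dev} exceeds $\epsilon$ in modulus, then $e^{2\epsilon}\geq1+2\epsilon$ gives
\[
|U-W|>2\epsilon\min(U,W)\geq2\epsilon(1-N),
\]
so $S:=|U-W|+2\epsilon N$ exceeds $2\epsilon$. By Markov's inequality, the triangle inequality in $L^2$, and \eqref{eq:mom},
\[
P(S>2\epsilon)\leq\frac{\Exp S^2}{4\epsilon^2}\leq\frac{(1+2\epsilon)^2}{4\epsilon^2}\cdot\frac{2\kappa}{d}.
\]
This is the first claim. The second follows since $(1+2\epsilon)^2\leq49/25<2$ for $\epsilon\leq1/5$. \qed

\subsection{Necessity of the corrections}\label{sec:examples}

These examples play no role in the proofs above.

{\it The sign.} For $\sx=\one$ the direction of $\ba'$ is uniform, so $\log p_\theta=0$, in agreement with \eqref{eq:lik}. The printed sign would give $d\log(1+\theta)$.

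In the other two examples we fix $\epsilon>0$, take $\theta'=0$ and $\theta=1$, and let $d\to\infty$. Thus $\tilde v=\bb/\|\bb\|$.

{\it The normalization.} Let $d$ be even and choose $\sx$ so that $R_1$ has the eigenvalues $2$ and $4$, each $d/2$ times. Both $\kappa$ and its printed counterpart equal $19/9$. Let $q$ be the squared length of the component of $\tilde v$ in the first eigenspace. Up to an additive constant, $\log p_1(\tilde v)$ equals $-\frac d2\log(1+q)$. By the central limit theorem, $\sqrt d\,(q-\frac12)$ converges in law to a centered Gaussian of variance $\frac12$. Hence $d^{-1/2}\log p_1(\tilde v)$, suitably centered, has a nondegenerate Gaussian limit. The probability that $\log p_1(\tilde v)$ lies within $\epsilon$ of any deterministic value therefore tends to $0$, whereas the bound without the factor $1/d$ would make it tend to $1$.

{\it The first fraction in $\kappa$.} Choose $\sx$ so that $R_1={\rm diag}(2,d^2,\dots,d^2)$. The printed counterpart of $\kappa$ is $\tau(R_1^2)/\tau(R_1)^2+1$, which tends to $2$. It would force \eqref{eq:dev} to lie in $[-\epsilon,\epsilon]$ with probability tending to $1$. However, the law of large numbers gives $W\to1$ and
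\[
U=\frac{b_1^2/2+d^{-2}\sum_{j=2}^d b_j^2}{1/2+d^{-2}(d-1)}\to b_1^2
\]
in probability. So \eqref{eq:dev} converges to $-\log|b_1|$, which lies outside $[-\epsilon,\epsilon]$ with positive probability.

\end{document}
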